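# A Short Proof of Posterior Concentration for Bayesian Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Zhao and Lu (2026) that a Bayesian Physics-Informed Neural Network (PINN) for an elliptic Dirichlet problem contracts adaptively at a near-minimax rate. The statistical argument is one Gaussian moment computation on a partition of the weight space. It uses no tests, sieves or empirical process theory. We take the spike-and-slab prior of Zhao and Lu on networks with a fixed $C^2$ bound. Their proof also uses this bound, attributing it to a clipping of the output, which does not provide it. A separate counterexample shows that the conclusion is false when the bound is dropped.

## 1. Introduction

A PINN approximates the solution of a partial differential equation (PDE) by a deep neural network (DNN) that makes the residual small at sampled points (Raissi et al., 2019). When the source term and the boundary values are measured with noise, a prior on the weights yields a posterior distribution over solutions (Yang et al., 2021). The basic theoretical question is how fast this posterior approaches the true solution.

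Zhao and Lu (2026, Theorem 3.1) address this question for elliptic equations in dimension $d$ with a $\beta$-Hölder solution. Their theorem asserts that there is a spike-and-slab prior on a DNN-space, chosen without knowledge of $\beta$, whose posterior contracts in the population PINN-loss at the rate

$$\epsilon_n=n^{-\frac{\beta-2}{d+2(\beta-2)}}(\log n)^{1/2}.$$

Their argument has two stages. A sieve, covering numbers and hypothesis tests give contraction in the empirical loss. Local Rademacher complexities, chaining, peeling and Talagrand's inequality then transfer it to the population loss.

### 1.1 Summary of contribution

We prove the theorem for the ordinary posterior, with the same equations, loss, range of $\beta$ and logarithmic factor. We cut the weight space into small cells and raise Bayes' formula to a power $\alpha$ slightly below one. A single Gaussian integral then handles the numerator and the denominator together, and it produces the population loss directly. The only remaining measure of complexity is the sum of the $\alpha$-th powers of the cell masses, which the binomial theorem shows to be negligible. We also construct the approximating network explicitly. No result of Zhao and Lu and no general contraction theorem is used.

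One point in the definition of the prior needs correction. Zhao and Lu (2026, Appendix A.4) need the networks and their first two derivatives to be uniformly bounded, and they attribute this to clipping. However, $\operatorname{clip}(a(x_1-x_1^0))$ has slope $a$ at $x^0$, and $a$ is arbitrary. **We therefore make the $C^2$ bound part of the DNN-space.** Without it, our proof gives the same rate in a truncated loss, and Theorem 3.4 shows that the statement for the full loss is false. The contraction proof does not depend on that counterexample.

### 1.2 Related work

**Bayesian PINNs.** The model, the hierarchical prior and the rate are due to Zhao and Lu (2026), whose prior builds on Polson and Ročková (2018). Oguadimma (2026) restates their theorem and studies a different posterior, with separate priors on the source and the boundary data. We know of no other proof of the theorem. Doumèche et al. (2023) show that minimizing an empirical PINN-loss can produce thin boundary layers that the sample misses. Our counterexample uses this mechanism, together with the folding and piece counting of Telgarsky (2016).

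**Posterior contraction without tests.** Summing powers of prior masses is an established method; see Walker et al. (2007), Zhang (2006), and especially the Hausdorff $\alpha$-entropy of Xing and Ranneby, as presented in Xing (2008). Lemma 4.2 is an elementary Gaussian version of it. What we add is the observation that the sum converges over the whole spike-and-slab prior and is negligible for $\alpha$ near one. Nguyen et al. (2026) avoid tests for shallow networks by tempering the likelihood. Here the power appears only in the proof.

**Approximation by networks.** Localized Taylor polynomials are used by Yarotsky (2017) and Gühring and Raslan (2021). The exact representation of polynomials by deep $\mathrm{ReLU}^k$ networks appears in He et al. (2023). Proposition 4.3 combines these two ideas.

## 2. Preliminaries

### 2.1 Notation

Positive constants $c,C$ may depend on the fixed parameters of the equation, the smoothness class and the prior, but not on $n$. The norm of $C^\beta(\bar\Omega)$ is the sum of the suprema of the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder seminorms of the highest ones. We abbreviate $\|u\|=\sum_{|\nu|\le2}\sup_\Omega|\partial^\nu u|$.

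**Deep neural network spaces.** Let $\sigma(t)=\max\{t,0\}^3$. A network $f_\theta$ of fixed depth $L\ge2$ consists of $L$ affine maps with $\sigma$ applied between them. Its hidden layers have width $W$. It has $T\asymp_L W^2$ parameters (or $T\asymp W$ if $L=2$), of which $S$ are nonzero. It has *size at most $s$* if $W,S,|\theta|_\infty\le s$.

Given $K>0$, let clip be a bounded $C^2$ cubic spline with finitely many knots that is the identity on $[-K-1,K+1]$. Put $u_\theta=\operatorname{clip}\circ f_\theta$ and

$$\mathcal F_R=\{u_\theta:\|u_\theta\|\le R\},\qquad 0<R\le\infty,$$

where all widths and weights are allowed.

### 2.2 Elliptic PDEs

Let $\Omega\subset\mathbb R^d$ be bounded with smooth boundary. Let $\mathcal Lu=-\operatorname{div}(A\nabla u)+Vu$, where $A,V\in C^\infty(\bar\Omega)$, $A$ is uniformly elliptic and $\min V>0$. The unknown $u^*$ solves

$$\mathcal Lu^*=f\ \text{ in }\Omega,\qquad u^*=g\ \text{ on }\partial\Omega .$$

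### 2.3 Physics-Informed Neural Network

For a fixed $\lambda>0$, the population PINN-loss is

$$\mathcal E(u)=\|\mathcal Lu-f\|_{L^2(\Omega)}^2+\lambda\|u-g\|_{L^2(\partial\Omega)}^2 .$$

We pair the $n$ interior measurements with the $n$ boundary measurements. The data $\mathcal D^{(n)}$ then consist of uniform points $Z_i=(X_i,Y_i)\in\Omega\times\partial\Omega$ and the values $(f(X_i),g(Y_i))+\xi_i$. Here $\xi_i\sim\mathcal N(0,I_2)$, and all $Z_i,\xi_i$ are independent. Define the residual and the truncated loss by

$$r_u(x,y)=\big(\mathcal Lu(x)-f(x),\ u(y)-g(y)\big),\qquad \rho(u)=\mathbb E\min\{1,|r_u(Z_1)|^2\}.$$

We have $|r_u-r_v|\le C\|u-v\|$ and $\mathcal E(u)\asymp\mathbb E|r_u(Z_1)|^2$. Consequently, if $\|u^*\|\le K$ and $R<\infty$, then

$$\mathcal E(u)\le C\rho(u)\qquad\text{for }u\in\mathcal F_R.\tag{1}$$

### 2.4 Priors

Fix $\lambda_W,\lambda_B>0$ and $\lambda_S>1$. Zhao and Lu take $\lambda_W=\lambda_B=1$ and $\lambda_S=2$. Their law $\Pi_\theta$ on triples $(W,B,\theta)$ is as follows.

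- $W$ is Poisson$(\lambda_W)$ conditioned to be positive, and $B\sim\operatorname{Exp}(\lambda_B)$ is independent of $W$.
- Given $W$ and $B$, the $T$ parameters are independent. Each is uniform on $[-B,B]$ with probability $q=(1+T^{\lambda_S})^{-1}$, and is zero otherwise.

The prior $\Pi_R$ is the law of $u_\theta$, restricted to $\mathcal F_R$ and normalized. It is well defined because the zero network has positive mass.

### 2.5 Posterior distribution

The log-likelihood ratio of $u$ against $u^*$, and the posterior, are

$$\ell(u)=\sum_{i=1}^n\Big(\xi_i\cdot r_u(Z_i)-\tfrac12|r_u(Z_i)|^2\Big),\qquad
\Pi_R(E\mid\mathcal D^{(n)})=\frac{\int_{u_\theta\in E\cap\mathcal F_R}e^{\ell(u_\theta)}\,d\Pi_\theta}{\int_{u_\theta\in\mathcal F_R}e^{\ell(u_\theta)}\,d\Pi_\theta}.$$

Let $G_n$ be the event $\sum_i|\xi_i|\le2n$. Since $\mathbb E|\xi_1|\le\sqrt2$, we have $\mathbb P(G_n)\to1$.

## 3. Main Results

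### 3.1 Adaptive posterior contraction

**Theorem 3.1.** *Fix $\beta^*>2$ and $K>0$. Choose $L$ with $3^{L-2}\ge d+\beta^*$, and choose $K<R<\infty$. For every $\beta\in(2,\beta^*]$ there is a constant $M$ such that*

$$\sup_{\|u^*\|_{C^\beta(\bar\Omega)}\le K}\mathbb E\,\Pi_R\big(\mathcal E(u)>M^2\epsilon_n^2\mid\mathcal D^{(n)}\big)\longrightarrow0 .$$

*In particular, $\Pi_R(\mathcal E(u)>M_n^2\epsilon_n^2\mid\mathcal D^{(n)})\to0$ in probability for every $M_n\to\infty$. For $R=\infty$, the same statements hold with $\rho$ in place of $\mathcal E$.*

**Corollary 3.2.** *For $K<R<\infty$, the posterior mean $\bar u_n$ satisfies $\mathcal E(\bar u_n)\le C\epsilon_n^2$ with probability tending to one.*

**Remark 3.3.** The prior depends on neither $n$ nor $\beta$. The choice $R=K+1$ needs no additional information, since clip already depends on $K$.

### 3.2 Failure without the derivative bound

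**Theorem 3.4.** *Let $d=2$ and $\mathcal L=-\Delta+1$, and suppose $(0,1)^2\subset\Omega\subset\{x_2>0\}$. There is an absolute constant $\beta_0$ with the following property. For every $K$, every depth $L$ and all hyperparameters in Section 2.4, there are $\beta\in(2,\beta_0]$ and a solution with $\|u^*\|_{C^\beta(\bar\Omega)}\le K$ such that*

$$\Pi_\infty\big(\mathcal E(u)>(\log n)^2\epsilon_n^2\mid\mathcal D^{(n)}\big)$$

*does not tend to zero in probability. If $L\ge8$, one can take $\beta=9/4$, and this mass tends to one in probability along a subsequence.*

## 4. Proof Sketch

We state the three ingredients of Theorem 3.1 and deduce the theorem from them. Their complete proofs are in Appendix A.

**Partition of the weight space.** We say that a network lies in a set of triples if $(W,B,\theta)$ does for some $B$.

**Lemma 4.1.** *For each $n\ge2$, the triples $(W,B,\theta)$ with $|\theta|_\infty\le B$ can be partitioned into countably many cells $\mathcal C_j$, of masses $p_j=\Pi_\theta(\mathcal C_j)$, with these properties.*

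*(a) Networks $u,v$ in the same cell satisfy $\|u-v\|\le1/n$ and $|r_u-r_v|\le1/n$.*

*(b) Every network of size at most $s\in\mathbb N$ lies in a cell of mass at least $(ns)^{-Cs}$.*

*(c) For every $\eta\in(0,1)$ there are $\alpha\in(0,1)$ and $C$, independent of $n$, such that $\sum_jp_j^\alpha\le Ce^{n^\eta}$.*

**The moment bound.** The next lemma is the whole statistical argument.

**Lemma 4.2.** *Let $R\le\infty$. Suppose that a cell $\mathcal C_0$ of positive mass has all its networks in $\mathcal F_R$, and that one of them, $u_0$, satisfies $|r_{u_0}|\le\epsilon\le1$. For $\alpha\in(0,1)$, $n\ge4/(1-\alpha)$ and $t>0$,*

$$\mathbb E\big[\mathbf 1_{G_n}\Pi_R(\rho(u)>t\mid\mathcal D^{(n)})\big]\le e^{7+Cn\epsilon^2-cnt}\sum_j(p_j/p_0)^\alpha ,$$

*where $c,C$ depend only on $\alpha$.*

**Approximation.** The cell $\mathcal C_0$ comes from the following network.

**Proposition 4.3.** *Under the assumptions of Theorem 3.1, for every large integer $m$ there is a network $u_0$ of size at most $Cm^d$ with $\|u_0-u^*\|\le Cm^{2-\beta}$.*

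**Proof of Theorem 3.1.** Let $\eta=d/(d+2(\beta-2))$, so that $n\epsilon_n^2=n^\eta\log n$. Take $u_0$ from Proposition 4.3 with $m=\lceil n^{\eta/d}\rceil$. Then $\|u_0-u^*\|=o(\epsilon_n)$, so $|r_{u_0}|\le\epsilon_n\le1$ for large $n$.

By Lemma 4.1(b), $u_0$ lies in a cell with $p_0\ge e^{-Cn\epsilon_n^2}$. By part (a), all networks in this cell have norm at most $K+o(1)\le R$. With $\alpha$ from part (c), Lemma 4.2 gives

$$\mathbb E\big[\mathbf 1_{G_n}\Pi_R(\rho(u)>M^2\epsilon_n^2\mid\mathcal D^{(n)})\big]\le e^{(C-cM^2)n\epsilon_n^2}\le e^{-n\epsilon_n^2}\tag{2}$$

for a large constant $M$, uniformly in $u^*$. Since $\mathbb P(G_n)\to1$, this proves the claim for $\rho$. When $R<\infty$, inequality (1) gives the claim for $\mathcal E$ after enlarging $M$. ∎

## 5. Conclusion and Discussion

Adaptive contraction follows from one cell of sufficient prior mass and one convergent sum. The differential operator enters only through the bound $|r_u-r_v|\le C\|u-v\|$. The finiteness of $R$ is used only in (1), to remove the truncation from the loss, and Theorem 3.4 shows that clipping the output cannot do that job. We have not revisited the minimax lower bound of Zhao and Lu (2026, Theorem 3.5), which is a separate result.

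## References

- Doumèche, N., Biau, G., and Boyer, C. On the convergence of PINNs. arXiv:2305.01240, 2023.
- Gilbarg, D. and Trudinger, N. S. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
- Gühring, I. and Raslan, M. Approximation rates for neural networks with encodable weights in smoothness spaces. *Neural Networks*, 134, 2021.
- He, J., Mao, T., and Xu, J. Expressivity and approximation properties of deep neural networks with ReLU$^k$ activation. arXiv:2312.16483, 2023.
- Nguyen, H. D., Westerhout, J., and Arbel, J. Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308, 2026.
- Oguadimma, E. E. Operator-split Bayesian learning for elliptic PDEs with unequal interior and boundary data. arXiv:2607.14680, 2026.
- Polson, N. G. and Ročková, V. Posterior concentration for sparse deep learning. *NeurIPS*, 2018.
- Raissi, M., Perdikaris, P., and Karniadakis, G. E. Physics-informed neural networks. *J. Comput. Phys.*, 378, 2019.
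- Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.
- Walker, S. G., Lijoi, A., and Prünster, I. On rates of convergence for posterior distributions in infinite-dimensional models. *Ann. Statist.*, 35, 2007.
- Xing, Y. Convergence rates of nonparametric posterior distributions. arXiv:0804.2733, 2008.
- Yang, L., Meng, X., and Karniadakis, G. E. B-PINNs: Bayesian physics-informed neural networks for forward and inverse PDE problems with noisy data. *J. Comput. Phys.*, 425, 2021.
- Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.
- Zhang, T. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 34, 2006.
- Zhao, Y. and Lu, Y. Posterior concentration of Bayesian physics-informed neural networks for elliptic PDEs. *ICML*, 2026. arXiv:2605.08672.

## A. Proofs of the results in Section 4

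### A.1 Proof of Lemma 4.1

Put $b=\lceil B\rceil$ and $Q=(nWb)^\kappa$, where $\kappa$ is a large fixed integer. Divide $[-b,b]$ into $Q$ equal intervals. A cell specifies $W$, $b$, the support of $\theta$, and the interval containing each nonzero parameter.

**(a)** For $\phi\in\{\sigma,\operatorname{clip}\}$, the functions $\phi,\phi',\phi''$ are bounded and Lipschitz on $[-t,t]$ with constant $C(1+t)^3$. The chain rule gives

$$\|\phi(v)\|\le C(1+\|v\|)^5,\qquad\|\phi(v)-\phi(w)\|\le C(1+\|v\|+\|w\|)^5\|v-w\|.$$

Each affine map sums at most $\max\{d,W\}+1$ terms, with coefficients bounded by $b$. By induction over the $L$ layers, the norm of each neuron and its Lipschitz constant as a function of $\theta\in[-b,b]^T$ are at most $(2Wb)^C$. Within a cell, therefore, $\|u-v\|\le(2Wb)^C\cdot2b/Q$. Since $n\ge2$, a large $\kappa$ gives both bounds in (a).

**(b)** Take the cell of the given network that has $b=s+2$. The intervals have length at most one, so those containing its nonzero parameters lie in $[-s-1,s+1]\subset[-B,B]$. Each therefore has conditional probability at least $q/Q$. The mass of the cell is at least

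$$\Pi_\theta(W)\,\Pi_\theta(b)\,(1-q)^T(q/Q)^s .$$

Here $\Pi_\theta(W)\ge(2s)^{-Cs}$, $\Pi_\theta(b)\ge e^{-Cs}$, $(1-q)^T\ge e^{-1}$ and $q/Q\ge(ns)^{-C}$. This proves (b).

**(c)** Choose $\alpha<1$ with $\alpha\lambda_S\ge1$ and $\kappa(1-\alpha)\le\eta/3$. Given $W$ and $b$, a support of cardinality $k$ has probability at most $q^k$ and is split into $Q^k$ cells. By concavity, the $\alpha$-th powers of their conditional masses sum to at most $(q^\alpha Q^{1-\alpha})^k$. Since $Tq^\alpha\le1$, the sum over all supports is at most

$$(1+q^\alpha Q^{1-\alpha})^T\le\exp\big((nWb)^{\eta/3}\big)\le\exp(n^\eta+W^\eta+b^\eta).$$

Hence

$$\sum_jp_j^\alpha\le e^{n^\eta}\sum_{W\ge1}\Pi_\theta(W)^\alpha e^{W^\eta}\sum_{b\ge1}\Pi_\theta(b)^\alpha e^{b^\eta}.$$

Both series converge, because $W$ and $b$ have exponentially decaying tails and $\eta<1$. ∎

### A.2 Proof of Lemma 4.2

From each cell that contains a network with $\rho>t$, select one such network $v_j$. The sums over $j$ below run over these cells.

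For $u,v$ in the same cell, Lemma 4.1(a) gives $\big||r_u|^2-|r_v|^2\big|\le(|r_v|^2+2)/n$. So on $G_n$,

$$|\ell(u)-\ell(v)|\le3+\frac1{2n}\sum_i|r_v(Z_i)|^2 .$$

Keeping only $\mathcal C_0$ in the denominator of Bayes' formula, we obtain on $G_n$

$$\Pi_R(\rho>t\mid\mathcal D^{(n)})\le e^7\sum_j\frac{p_j}{p_0}e^{H_j},\qquad H_j=\ell(v_j)-\ell(u_0)+\frac1{2n}\sum_i|r_{v_j}(Z_i)|^2 .$$

A probability is at most its $\alpha$-th power, and $(\sum a_j)^\alpha\le\sum a_j^\alpha$. It therefore suffices to show that $\mathbb Ee^{\alpha H_j}\le e^{Cn\epsilon^2-cnt}$.

Write $r=r_{v_j}(Z_1)$ and $r_0=r_{u_0}(Z_1)$. Independence and integration over the Gaussian noise give

$$\mathbb Ee^{\alpha H_j}=\Big(\mathbb E\exp\Big\{\frac\alpha2\Big[\alpha|r-r_0|^2-\Big(1-\frac1n\Big)|r|^2+|r_0|^2\Big]\Big\}\Big)^n .$$

By Young's inequality, $\alpha|r-r_0|^2\le\frac{1+\alpha}2|r|^2+C|r_0|^2$. The expression in braces is thus at most $C\epsilon^2-a|r|^2$, where $a=\alpha(1-\alpha)/8$. Finally, $e^{-ax}\le1-c\min\{1,x\}$ for $x\ge0$, with $c=1-e^{-a}$. Hence

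$$\mathbb Ee^{\alpha H_j}\le e^{Cn\epsilon^2}\big(1-c\rho(v_j)\big)^n\le e^{Cn\epsilon^2-cnt}.\qquad∎$$

### A.3 Proof of Proposition 4.3

Since $\partial\Omega$ is smooth, $u^*$ extends to $\mathbb R^d$ with $C^\beta$ norm at most $CK$ (Gilbarg and Trudinger, 2001, Lemma 6.37). The cubic B-spline

$$\psi(t)=\frac16\sum_{j=0}^4(-1)^j\binom4j\sigma(t+2-j)$$

is supported in $[-2,2]$, and its integer translates sum to one. For $k\in\mathbb Z^d$, let $\psi_k(x)=\prod_i\psi(mx_i-k_i)$, and let $P_k$ be the Taylor polynomial of $u^*$ at $k/m$ of degree $\lceil\beta\rceil-1$. Set

$$u_0=\sum_k\psi_kP_k,$$

summing over the $O(m^d)$ indices for which the support of $\psi_k$ meets $\bar\Omega$.

**Error.** On the support of $\psi_k$, for $|\nu|\le2$,

$$|\partial^\nu\psi_k|\le Cm^{|\nu|},\qquad|\partial^\nu(P_k-u^*)|\le Cm^{|\nu|-\beta}.$$

The supports have bounded overlap. Leibniz's rule applied to $u_0-u^*=\sum_k\psi_k(P_k-u^*)$ gives $\|u_0-u^*\|\le Cm^{2-\beta}$. In particular, clip leaves $u_0$ unchanged on $\bar\Omega$ for large $m$.

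**Realization.** Let $D=3^{L-2}$. Each $\psi_kP_k$ is a polynomial of degree at most $D$, with bounded coefficients, in the $2d$ quantities $z=(x_i,\psi(mx_i-k_i))_{i\le d}$. Each of these quantities is a linear combination of at most six first-layer neurons, because

$$t^3=\sigma(t)-\sigma(-t),\qquad6t=(t+1)^3+(t-1)^3-2t^3.\tag{3}$$

The powers $(a_0+a\cdot z)^D$ span the polynomials of degree at most $D$, as one sees by differentiating $D$ times in $(a_0,a)$. Fix a basis of such powers. Each is computed by two chains of single neurons in the remaining $L-2$ hidden layers, since

$$t^D=\sigma^{\circ(L-2)}(t)-\sigma^{\circ(L-2)}(-t).$$

Thus $\psi_kP_k$ is a depth-$L$ network with $O(1)$ neurons and weights $O(m)$. Placing these networks in parallel gives size $O(m^d)$. ∎

## B. Proofs of the remaining main results

### B.1 Proof of Corollary 3.2

The loss $\mathcal E$ is convex, and $\rho\le1$. By Jensen's inequality and (1),

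$$\mathcal E(\bar u_n)\le CM^2\epsilon_n^2+C\,\Pi_R(\rho>M^2\epsilon_n^2\mid\mathcal D^{(n)}).$$

Since $e^{-n\epsilon_n^2}=o(\epsilon_n^2)$, inequality (2) and Markov's inequality show that the last term is at most $\epsilon_n^2$ with probability tending to one. ∎

### B.2 Proof of Theorem 3.4

Put $h=\lfloor L/2\rfloor$ and, in this section, $D=3^L$. We begin with three facts.

**(i)** We have $\Pi_\theta(S\ge s)\le1/s!$, because $\binom Tsq^s\le1/s!$. Also, $\mathbb E\int_Ee^{\ell}\,d\Pi_\theta=\Pi_\theta(E)$ for every fixed set $E$.

**(ii)** We have $\|u-u^*\|_{L^2(\Omega)}^2\le C\mathcal E(u)$. Indeed, let $e=u-u^*$ and solve $\mathcal L\varphi=e$ with zero boundary values. Then $\|\varphi\|_{H^2}\le C\|e\|_{L^2}$ (Gilbarg and Trudinger, 2001, Theorem 8.12). Green's formula and the trace inequality give

$$\|e\|_{L^2}^2=\int_\Omega\varphi\,\mathcal Le-\int_{\partial\Omega}e\,\partial_{\mathbf n}\varphi\le C\mathcal E(u)^{1/2}\|e\|_{L^2}.$$

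**(iii)** On any line, $u_\theta$ is piecewise polynomial of degree at most $D$, with at most $C(1+S)^h$ pieces. To see this, let $t_l$ be the largest number of pieces of a neuron in layer $l$, counting the clipped output as layer $L$. Piece counts are subadditive under sums, and an activation multiplies them by at most $C$. A given neuron in layer $l+2$ is reached from layer $l$ by at most $S$ paths, since the first edge determines the path. Hence $t_{l+2}\le C(1+S)t_l$, while $t_0=1$ and $t_1\le2$.

#### The case $L\ge8$

**Step 1: the solution.** Let $\chi(t)=\sum_{j=-1}^4\frac j3\psi(3t-j)$. This spline is supported in $[-1,2]$. It equals $t$ on $[0,1]$, because B-splines reproduce linear functions. Define

$$\Psi(y)=\sum_{j\in\mathbb Z}\chi(y-3j-1),\qquad\Phi_N(t)=\sum_{j=0}^{N-1}\chi(3Nt-3j-1).$$

Then $\Phi_N(t)=\Psi(3Nt)$ on $[0,1]$, and $\Phi_N$ vanishes outside $(0,1)$. It maps each of $N$ disjoint intervals affinely onto $[0,1]$, with slope $3N$.

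Starting from a large integer $N_1$, set

$$\omega_k=(3N_k)^h,\qquad n_k=\omega_k^{35},\qquad N_{k+1}=n_k .$$

Let $g_k=\Phi_{N_k}^{\circ h}(x_1)$ on $[0,1]\times\{0\}$, and $g_k=0$ on the rest of $\partial\Omega$. Its derivatives of order $j\le3$ are bounded by $C\omega_k^j$. Let $w_k$ solve $\mathcal Lw_k=0$ with boundary values $g_k$. The maximum principle and the Schauder estimate (Gilbarg and Trudinger, 2001, Theorems 6.6 and 6.14) give

$$|w_k|\le C,\qquad\|w_k\|_{C^s(\bar\Omega)}\le C\|g_k\|_{C^s(\partial\Omega)}\le C\omega_k^s\quad\text{for }s=\tfrac94,\tfrac{11}4.\tag{4}$$

Define $u^*=\sum_k\omega_k^{-5/2}w_k$. Then $f=0$, and $\|u^*\|_{C^{9/4}}\le K$ if $N_1$ is large. From now on write $N,\omega,n$ for $N_k,\omega_k,n_k$, and let $k\to\infty$.

**Step 2: the posterior has $S=O(N)$.** Let $J=9^{h-1}$ and $z(x_2)=(N+Nx_2)^J-N^J$, so that $z(x_2)\ge N^Jx_2$ on $\bar\Omega$. Consider

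$$v(x)=\sum_{l\le k}\omega_l^{-5/2}\,\Phi_{N_l}\Big(\Phi_{N_l}^{\circ(h-1)}(x_1)-z(x_2)\Big).$$

This is a network of size $O(N)$. The hidden layers $1,3,\dots,2h-1$ apply the maps $\Phi_{N_l}$, and the even hidden layers pass each scalar along by (3). Two chains of $2h-2$ neurons compute $z$. Since $|v|\le1$ for large $N_1$, clipping has no effect.

The function $v$ vanishes outside the strip $0<x_1<1$, $0\le x_2\le CN^{-J}$. On $\partial\Omega$ it equals $\sum_{l\le k}\omega_l^{-5/2}g_l$, which is within $1/n$ of $g$. Since $h\ge4$, we have $J>35h$, and so $nN^{-J}\to0$. Thus, with probability tending to one, $G_n$ holds and no $X_i$ lies in the strip.

On this event, every $u$ in a cell containing $v$ satisfies $|r_u(Z_i)|\le2/n$ for all $i$, and hence $\ell(u)\ge-5$. Lemma 4.1(b) and $\log n\asymp\log N$ give

$$\int e^\ell\,d\Pi_\theta\ge e^{-CN\log N}.$$

By (i) and Markov's inequality, there is a constant $a$ such that the posterior mass of $\{S>aN\}$ tends to zero in probability.

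**Step 3: networks with $S\le aN$ have large loss.** The map $\Phi_N^{\circ(h-1)}$ sends each of $N^{h-1}$ disjoint intervals affinely onto $[0,1]$. On each of them, $g_k$ consists of $N$ periods of a translate of $\Psi(\omega\,\cdot)$. Let $\mathcal T_k$ be the set of left endpoints of those periods that lie at least $N/4$ periods from both ends of their interval. Then $|\mathcal T_k|\ge c\omega$.

Choose any $t_k\in\mathcal T_k$, and put $\tilde w_k(y)=w_k((t_k,0)+y/\omega)$ on $[-N/2,N/2]\times[0,N/2]$. By (4) and interpolation, these functions are uniformly bounded and equicontinuous. They satisfy $\Delta\tilde w_k=\omega^{-2}\tilde w_k$ and $\tilde w_k(\cdot,0)=\Psi$. Every subsequential limit is therefore the unique bounded harmonic extension $U$ of $\Psi$ to the upper half-plane. It follows that

$$\omega^{5/2}u^*\big((t,0)+y/\omega\big)=U(y)+P_t(y)+o(1)\tag{5}$$

uniformly in $t\in\mathcal T_k$ and $y\in[0,3]\times[1,2]$, for suitable quadratic polynomials $P_t$. Indeed, by (4), the terms with $l<k$ differ from their Taylor polynomial by $O((\omega_{k-1}/\omega)^{1/4})$ after rescaling. The terms with $l>k$ contribute $O((\omega/\omega_{k+1})^{5/2})$.

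For $y_2>0$, the function $U(\cdot,y_2)$ is analytic and periodic. It is nonconstant, since its Fourier coefficients are nonzero multiples of those of $\Psi$. So it is not a polynomial on any interval. Divide $[0,3]$ into $m$ equal intervals $I$. By continuity, the $L^2(I)$ distance from $U(\cdot,y_2)$ to the polynomials of degree at most $D$ is at least some $\delta_m>0$, for all $I$ and all $y_2\in[1,2]$.

By (iii), a network $u$ with $S\le aN$ has $O(\omega)$ pieces on each horizontal line. Fix $m$ large, independently of $k$. Then on each such line, $u$ is polynomial on at least $\omega$ of the $m|\mathcal T_k|$ intervals $t+I/\omega$. For $1/\omega\le x_2\le2/\omega$, each of these contributes at least $c\omega^{-6}$ to $\int|u-u^*|^2\,dx_1$, by (5). Summing, integrating in $x_2$ and using (ii), we get

$$\mathcal E(u)\ge c\,\omega^{-6}.$$

For $\beta=9/4$ we have $(\log n)^2\epsilon_n^2=\omega^{-7}(\log n)^3=o(\omega^{-6})$. Together with Step 2, this proves the case $L\ge8$.

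#### The case $L\le7$

Put $a=3(2\cdot3^7+3)$, $\eta=1/(2a+2)$ and $\beta=\beta_0=2+1/\eta$. Let $u^*$ be a positive multiple of $e^{x_1}$ with $\|u^*\|_{C^\beta}\le K$.

On a subinterval of $[0,1]$ of length $\tau$, the $L^2$ distance from $e^x$ to the polynomials of degree at most $D$ is at least $c\tau^{D+3/2}$. This follows by taking the finite difference of order $D+1$ with step $\tau/(D+2)$. Facts (ii) and (iii) then give $\mathcal E(u_\theta)\ge c(1+S)^{-a}$. By (i),

$$\pi(t):=\Pi_\infty(\mathcal E\le t)\le C\exp(-ct^{-1/a}).\tag{6}$$

Let $t_n=n^{\eta-1}$, which exceeds $(\log n)^2\epsilon_n^2$ for large $n$. Suppose that $\Pi_\infty(\mathcal E\le t_n\mid\mathcal D^{(n)})\to1$ in probability. Then $\pi(t)>0$ for all $t>0$. For large even $n$, each inequality in

$$e^{-Cn^\eta}\pi(t_{n/2})\le\int e^\ell\,d\Pi_\infty\le2\int_{\mathcal E\le t_n}e^\ell\,d\Pi_\infty\le8\pi(t_n)$$

holds with probability at least $3/4$. The first follows from Jensen's inequality on $\{\mathcal E\le t_{n/2}\}$, the bound $\mathbb E|\ell(u)|\le C(1+n\mathcal E(u))$ and Markov's inequality. The second is our supposition. The third follows from (i) and Markov's inequality.

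The three events intersect, so the inequality between the two deterministic ends holds. Iterating it along powers of two gives $\pi(t_n)\ge c\,e^{-C'n^\eta}$. This contradicts (6), because $\eta<(1-\eta)/a$. ∎
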